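# A Characterization of Double Robustness for Covariate-Adjusted Averages

Claude

*Autonomous unpublished manuscript*

An estimator is doubly robust if it is consistent when either of two working models is correct. We determine when such an estimator exists for the covariate average of a locally Lipschitz functional of a conditional law. The conditional law ranges over an open convex set, the two nuisance parameters are smooth and variation independent, and consistency is required to be uniform. A doubly robust estimator of any form exists if and only if the functional is collapsible over strata that share either nuisance. The influence function is then exactly doubly robust. With finitely many nuisance functions, this happens if and only if the functional is a generalized eigenvalue of a matrix of conditional means whose left and right eigenvectors are determined by the two nuisances. With two scalar nuisances, there are exactly two nonaffine normal forms. In a partially linear mean model with binary treatment and bounded outcome, some variation-independent pair of nuisances permits double robustness if and only if the reciprocal derivative of the link is a polynomial of degree at most 2. This excludes the probit link. We also identify the concave sensitivity bounds that admit doubly robust estimators. The sharp bounds in Tan's marginal sensitivity model admit none under any smooth, variation-independent parameterization.

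KEY WORDS: Causal inference; Collapsibility; Double robustness; Influence function; Propensity score; Sensitivity analysis.

## 1. INTRODUCTION

Adjustment for continuous covariates in an observational study usually relies on working models. For the mean of a potential outcome, the augmented inverse probability weighted estimator needs only one of two models to hold, that for the propensity score or that for the outcome regression (Robins, Rotnitzky, and Zhao 1994; Scharfstein, Rotnitzky, and Robins 1999). Similar protection has been found for many other estimands, sometimes only after a change of nuisance parameters. When a search for it fails, it is hard to tell whether the estimand or the search is at fault.

The two methods of Tan (2006) display this contrast. Under no confounding, his regression estimator is doubly robust. Under bounded unmeasured confounding, his linear program gives conservative bounds. Dorn and Guo (2023) obtained the sharp bounds in that model. The estimator of Dorn, Guo, and Kallus (2025) is doubly robust for them provided that a third model, for a conditional quantile, is correct. Tan (2024) obtained doubly robust estimators of relaxed bounds. Could different nuisance parameters, or a different kind of estimator, make the sharp bounds themselves doubly robust?

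This is a case of the existence question raised by Robins and Rotnitzky (2001), who gave necessary conditions for a doubly robust estimating function. Robins, Rotnitzky, and van der Laan (2000) derived sufficient conditions from convexity in factorized likelihoods. Ying (2024) extended the role of convexity and characterized doubly robust estimating functions geometrically. Chernozhukov, Escanciano, Ichimura, Newey, and Robins (2022) and Escanciano and Gazzei (2026) gave conditions for a debiased moment function to be doubly robust. Robins, Li, Tchetgen, and van der Vaart (2008) and Rotnitzky, Smucler, and Robins (2021) studied parameters whose one-step estimators have a bias bilinear in two nuisance errors. These results start from an estimating function or from the form of its bias. Ours start from an arbitrary estimator, and our impossibility results cover all parameterizations in a stated class at once.

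First, we consider covariate averages under the conditions of Section 2. In Section 3 we show that the existence of a uniformly consistent doubly robust estimator is equivalent to a collapsibility condition, and that it forces the influence function to be exactly doubly robust. We then derive the form of every such estimand with finitely many nuisance functions. We also determine which links permit doubly robust estimation of a constant treatment effect. The necessity of collapsibility uses the random partition argument of Robins and Ritov (1997). The classification for scalar nuisances uses the classical geometry of doubly ruled surfaces (Hilbert and Cohn-Vossen 1952), which Fienberg and Gilbert (1970) applied to contingency tables.

Second, we turn to sensitivity analysis in Section 4. The outcome has finitely many values or a positive continuous density on a bounded interval. A concave bound permits double robustness if and only if it is a linear-fractional function of one conditional mean. Within our class of parameterizations, this answers the question about Tan's model in the negative.

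## 2. SETTING

*Observed Data.* The data $(X_i,O_i)$, $i=1,\dots,n$, are independent and identically distributed. Here $X$ is a covariate and $O$ collects the other variables, such as treatment $T$ and outcome $Y$. Let $\theta(x)$ be the density of $O$ given $X=x$ with respect to a finite measure $\nu$. Write $E_\theta$ for expectation under a density $\theta$.

Let $\mathbb B$ be a Banach space that is continuously and densely embedded in $L^1(\nu)$, and let $\mathbb B_0=\{v\in\mathbb B:\int v\,d\nu=0\}$. The main examples are the functions on a finite set and the continuous functions on a compact set.

(C1) The set $\Theta$ of possible values of $\theta(x)$ is a convex set of probability densities that is open in $\{\theta\in\mathbb B:\int\theta\,d\nu=1\}$.

Openness expresses that the model for the conditional law is saturated. No smoothness in $x$ is assumed.

*Estimand.* The estimand is $\psi=E[\phi(\theta(X))]$ for a functional $\phi:\Theta\to\mathbb R$.

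(C2) Each point of $\Theta$ has a neighborhood on which $|\phi(\theta)-\phi(\theta')|\le C\|\theta-\theta'\|_1$ for some $C$.

We do not assume that $\phi$ is differentiable. In the leading example, $O=(T,TY)$ with $Y$ bounded, $\pi=P_\theta(T=1)$, and $\phi=m=E_\theta(Y\mid T=1)$. Under no confounding, $\psi$ is then $\mu_1=E(Y_1)$.

*Nuisance Parameters.* A *parameterization* is a map $\tau=(\kappa,\gamma)$ on $\Theta$ that satisfies the following condition.

(C3) The range of $\tau$ is a product $\mathcal K\times\mathcal G$ of open subsets of Banach spaces. The map is continuously differentiable, and its derivative on $\mathbb B_0$ has a bounded right inverse at each point.

If $\kappa$ and $\gamma$ are vectors, the last requirement says that the derivative has full rank. The pair $(\pi,m)$ is an example. Some form of variation independence is needed, because the choice $\kappa=\gamma=\theta$ would make every functional doubly robust in the sense defined next. Write
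$$K_k=\{\theta\in\Theta:\kappa(\theta)=k\},\qquad G_g=\{\theta\in\Theta:\gamma(\theta)=g\}.$$

*Double Robustness.* To make impossibility results strong, we ask little of an estimator. Let $X$ be uniform on $[0,1]$. For $(k,g)\in\mathcal K\times\mathcal G$, let $\mathcal M(k,g)$ be the set of step functions $\theta(\cdot)$ such that
$$\kappa(\theta(x))=k\ \text{ for all }x\qquad\text{or}\qquad\gamma(\theta(x))=g\ \text{ for all }x.$$
We call $\phi$ *doubly robust for $\tau$* if, for each $(k,g)$, there are estimators $\hat\psi_n$ with
$$\sup P(|\hat\psi_n-\psi|>\epsilon)\to0 \tag{1}$$
for every $\epsilon>0$ and every finite subset of $\Theta$. The supremum is over the members of $\mathcal M(k,g)$ with values in that subset.

Each working model here is a single known constant. If (1) fails, then it also fails for any larger working models containing those constants. Uniformity is essential, because nonparametric smoothing can be consistent at each fixed law without either model (see Robins and Ritov 1997).

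*Collapsibility.* We call $\phi$ *collapsible over* a subset of $\Theta$ if
$$\phi\Big(\sum_jp_j\theta_j\Big)=\sum_jp_j\phi(\theta_j) \tag{2}$$
for every finite mixture of its members. The left side is the crude value after strata are pooled, and the right side is the adjusted value (see Greenland, Robins, and Pearl 1999).

## 3. DOUBLY ROBUST ESTIMATION

### 3.1 Existence

Theorem 1 reduces a question about all estimators to the identity (2).

**Theorem 1.** Assume (C1)–(C3). The following are equivalent.

(a) $\phi$ is doubly robust for $\tau$.

(b) $\phi$ is collapsible over every $K_k$ and over every $G_g$.

(c) For each $(k,g)\in\mathcal K\times\mathcal G$, there is a bounded function $U_{k,g}(O)$ such that
$$E_\theta U_{k,g}=\phi(\theta)\qquad\text{whenever }\kappa(\theta)=k\text{ or }\gamma(\theta)=g. \tag{3}$$

The function in (c) is unique up to $\nu$-null sets.

For $\mu_1$, part (b) is the familiar fact that a covariate can be ignored if it is unrelated to treatment or unrelated to the mean outcome among the treated. Equation (3) can be applied at each $x$, so it gives an unbiased estimating function for any covariate distribution and for working values that vary with $x$.

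Theorem 2 shows that the weak requirement (1) brings with it the other properties associated with double robustness.

**Theorem 2.** Assume (C1)–(C3), and let $\phi$ be doubly robust for $\tau$.

(a) $\phi$ is continuously differentiable, with influence function $U_{\tau(\theta)}-\phi(\theta)$. Its restriction to any finite-dimensional affine section of $\Theta$ is twice continuously differentiable.

(b) For $\theta$ and $(k,g)$ in compact subsets of $\Theta$ and $\mathcal K\times\mathcal G$, there is a constant $C$ such that
$$|E_\theta U_{k,g}-\phi(\theta)|\le C\,\|k-\kappa(\theta)\|\,\|g-\gamma(\theta)\|.$$

(c) At each $\theta$, the kernels of $d\kappa(\theta)$ and $d\gamma(\theta)$ together span $\mathbb B_0$. For $u$ in either kernel, $\phi(\theta+tu)$ is affine in $t$ as long as $\theta+tu\in\Theta$.

Part (c) says that the graph of $\phi$ is doubly ruled. It can be used to exclude all parameterizations by examining $\phi$ alone. The results also show that the usual pair of working models for $\mu_1$ cannot be replaced.

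**Corollary 1.** In the leading example, assume (C1)–(C3) and that $Y$ is not degenerate. If $m$ is doubly robust for $(\kappa,\gamma)$, then $\pi$ is a function of one nuisance and $m$ is a function of the other.

### 3.2 Finitely Many Nuisance Functions

Suppose that $\kappa$ and $\gamma$ take values in Euclidean spaces, so that each working model concerns finitely many functions of $x$. The observation $O$ may still be continuous. Theorem 3 describes all doubly robust functionals in this case.

**Theorem 3.** Assume (C1)–(C3) with $\kappa$ and $\gamma$ finite-dimensional. Then $\phi$ is doubly robust for $\tau$ if and only if there are a finite matrix $\mathbf S(O)$ of bounded statistics, a constant matrix $\mathbf D$ of the same size, and vector-valued functions $\mathbf a(k)$ and $\mathbf b(g)$ such that $\mathbf a(k)^\top\mathbf D\mathbf b(g)\neq0$ for all $(k,g)$ and
$$\mathbf a(\kappa(\theta))^\top\{E_\theta\mathbf S-\phi(\theta)\mathbf D\}=\mathbf 0,\qquad\{E_\theta\mathbf S-\phi(\theta)\mathbf D\}\,\mathbf b(\gamma(\theta))=\mathbf 0 \tag{4}$$
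for all $\theta$. In that case,
$$U_{k,g}(O)=\frac{\mathbf a(k)^\top\mathbf S(O)\,\mathbf b(g)}{\mathbf a(k)^\top\mathbf D\,\mathbf b(g)}. \tag{5}$$

Expression (5) is a two-sided Rayleigh quotient, which is well known to return an eigenvalue exactly if either eigenvector is correct (see Parlett 1974). Theorem 3 says that, under its conditions, double robustness has no other source. The matrices need not be square.

**Corollary 2.** Under the conditions of Theorem 3, a doubly robust $\phi$ depends on $\theta$ only through finitely many means, and its influence functions span a finite-dimensional space. Along every segment $\theta_t$ in $\Theta$, it satisfies $P(t,\phi(\theta_t))=0$ for some nonzero polynomial $P$.

For example, the average conditional log odds ratio is not doubly robust for any finite-dimensional parameterization, because the logit function is not algebraic. Nor is the average conditional median of an outcome with a positive continuous density. Its influence functions involve the indicators $1\{y\le c\}$, which span an infinite-dimensional space.

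When double robustness holds, the usual estimator attains the usual rates. Let $X$ have any distribution. Let $\hat\kappa(x)$ and $\hat\gamma(x)$ be fitted on an independent sample, with $L^2(P_X)$ errors $e_\kappa$ and $e_\gamma$, and put
$$\hat\psi=\frac1n\sum_{i=1}^nU_{\hat\kappa(X_i),\hat\gamma(X_i)}(O_i).$$

**Corollary 3.** Under the conditions of Theorem 3, let $\phi$ be doubly robust. Assume that $\theta(X)$ and the fitted values lie in fixed compact subsets of $\Theta$ and $\mathcal K\times\mathcal G$. Then $\hat\psi-\psi=O_p(n^{-1/2}+e_\kappa e_\gamma)$. If both errors tend to 0 in probability and $e_\kappa e_\gamma=o_p(n^{-1/2})$, then $\hat\psi$ is asymptotically linear with the nonparametric influence function $U_{\tau(\theta(X))}(O)-\psi$.

### 3.3 Scalar Nuisances

If $\phi$ is affine, no working model is needed. Theorem 4 classifies the remaining cases with one nuisance function on each side.

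**Theorem 4.** Assume (C1)–(C3) with $\kappa$ and $\gamma$ real valued. Let $\phi$ be doubly robust for $\tau$ and not affine. Then (4) holds with $2\times2$ matrices, and the directions of $\mathbf a(k)$ and $\mathbf b(g)$ determine $k$ and $g$. Writing $s_{ij}=E_\theta S_{ij}$ for $i,j\in\{0,1\}$, the representation can be put in one of two forms.

(I) $s_{11}\neq0$ and $\phi=s_{00}-s_{01}s_{10}/s_{11}$. Up to one-to-one transformations, $\kappa=-s_{01}/s_{11}$ and $\gamma=-s_{10}/s_{11}$. On these scales,
$$U_{k,g}=S_{00}+kS_{10}+gS_{01}+kgS_{11}.$$

(II) $\phi$ is a simple real eigenvalue of $E_\theta\mathbf S$. Up to one-to-one transformations, $\kappa$ and $\gamma$ are the directions of its left and right eigenvectors.

Form (I) is the class studied by Robins et al. (2008), here obtained from (1) without any assumption on the bias. The choice $(S_{00},S_{01},S_{10},S_{11})=(0,1,TY,-T)$ gives $\phi=m$, $\kappa=1/\pi$, and the augmented inverse probability weighted estimator.

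Form (II) also occurs. Let $\mathbf S(O)$ take five values, the zero matrix and the four matrices with one entry 1 and the others 0. Let $\Theta$ be the open simplex and $\phi$ the largest eigenvalue of $E_\theta\mathbf S$, with eigenvectors $(1,\kappa)$ and $(1,\gamma)$. Small matrices of rank 1 attain every pair of positive values of $\kappa$ and $\gamma$. The spectral decomposition gives smooth local right inverses, so (C3) holds. This $\phi$ is doubly robust. It is not a rational function of $\theta$, so it is not of form (I).

### 3.4 Constant Effects

Let $O=(T,Y)$, with $T$ binary and $Y$ bounded, and write $m_t=E_\theta(Y\mid T=t)$. Let $\Theta$ be a convex set of laws on which $(\pi,m_0,m_1)$ has range $(0,1)\times I\times I$ for an open interval $I$. Consider the partially linear model
$$\eta(m_1(X))-\eta(m_0(X))=\beta, \tag{6}$$
where the link $\eta$ is infinitely differentiable on $I$ with $\eta'>0$. Only the means are restricted.

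Doubly robust estimating functions based on the propensity score are available for the identity and log links (Robins and Rotnitzky 2001). The logit link requires a different nuisance, the odds of treatment among subjects with $Y=0$ (Chen 2007; Tchetgen Tchetgen, Robins, and Rotnitzky 2010; Tan 2019). We determine all links for which some change of nuisance succeeds.

In this section $\kappa$ and $\gamma$ may be *arbitrary* maps on $\Theta$. We require only that $(\kappa,\gamma)$ have a product range on each set $\Theta_\beta=\{\theta:\eta(m_1)-\eta(m_0)=\beta\}$. We call $\beta$ doubly robust if, for every $(k,g)\in\kappa(\Theta)\times\gamma(\Theta)$, requirement (1) can be met for $\psi=\beta$ over the members of $\mathcal M(k,g)$ that satisfy (6).

**Theorem 5.** (a) There is a pair $(\kappa,\gamma)$ for which $\beta$ is doubly robust if and only if
$$1/\eta'(m)=v_0+v_1m+v_2m^2$$
for some constants $v_0,v_1,v_2$. One can take $\kappa=\pi$ if and only if, in addition, $v_2=0$.

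(b) For such a link, let
$$\mathbf A=\begin{pmatrix}0&-v_2\\v_0&v_1\end{pmatrix},\qquad\kappa=\frac{\pi}{(1-\pi)\,c(\beta,m_0)},\qquad\gamma=m_0,$$
where $c(\beta,m)>0$ is the first entry of $e^{\beta\mathbf A}(1,m)^\top$. For $\theta\in\Theta_\beta$, the estimating function
$$(-g,\,1)\,\{Te^{-\beta\mathbf A}-k(1-T)\mathbf I\}\,(1,Y)^\top \tag{7}$$
has mean $(1-\pi)(\kappa-k)(\gamma-g)$.

Up to affine changes of $m$ and $\eta$, there are six such links, listed in Table 1. They are the canonical links of the exponential families with quadratic variance functions (Morris 1982), although no such family is assumed for $Y$. The probit and complementary log-log links are not among them.

*Table 1. Links That Permit Doubly Robust Estimation in Model (6)*

| $1/\eta'(m)$ | $\eta(m)$ | Associated family | $\kappa=\pi$ possible |
|---|---|---|---|
| $1$ | $m$ | Normal | Yes |
| $m$ | $\log m$ | Poisson | Yes |
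| $m(1-m)$ | $\log\{m/(1-m)\}$ | Binomial | No |
| $m(1+m)$ | $\log\{m/(1+m)\}$ | Negative binomial | No |
| $m^2$ | $-1/m$ | Gamma | No |
| $1+m^2$ | $\arctan m$ | Hyperbolic secant | No |

## 4. SENSITIVITY ANALYSIS

Return to $O=(T,TY)$, and let $F$ be the law of $Y$ among treated subjects in a covariate stratum. Let $F$ range over $\mathcal F$, which consists either of all positive mass functions on a finite set of at least two reals or of all positive continuous densities on $[0,1]$. Let $\pi$ range over $(0,1)$. Then (C1) holds.

A sensitivity model assigns a value or an upper bound $\rho(F)$ to the mean of $Y_1$ among untreated subjects in the stratum. The corresponding value or bound for $\mu_1$ is the covariate average of
$$\phi=\pi m+(1-\pi)\rho(F). \tag{8}$$
We assume that $\rho$ is locally Lipschitz in the $L^1$ norm, which gives (C2).

Tan (2006) restricted the density ratio $\lambda$ between the counterfactual and observed laws to $[\Lambda^{-1},\Lambda]$. The sharp upper bound is (8) with
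$$\rho_\Lambda(F)=\sup\{E_F(\lambda Y):\Lambda^{-1}\le\lambda\le\Lambda,\ E_F\lambda=1\}=\min_cE_F\,q_c(Y), \tag{9}$$
where $q_c(y)=c+\Lambda(y-c)_+-\Lambda^{-1}(c-y)_+$. The minimizers are the $\Lambda/(1+\Lambda)$ quantiles of $F$ (Dorn and Guo 2023; Dorn et al. 2025). Lower bounds follow by reflecting $Y$.

### 4.1 Illustration

Let $Y$ be binary and $\Lambda=2$, so that $\rho_\Lambda=\min\{2m,(1+m)/2\}$. Take two strata of equal size, both with $\pi=1/2$, and with $m=1/6$ and $m=1/2$. Their values of (8) are $1/4$ and $5/8$, with average $7/16$. The pooled stratum has $m=1/3$ and value $1/2$.

Thus (2) fails although the propensity score is constant, and Theorem 1 rules out double robustness for $(\pi,m)$. This calculation does not exclude other nuisances. The logit link in Section 3.4 fails the same test and is nevertheless doubly robust for another pair.

### 4.2 Distributional Specification

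Suppose that a model allows a convex set of pairs of observed and counterfactual laws. This is true of Tan's model and of balls in an $f$-divergence or in total variation. The sharp bound $\rho$ is then concave in $F$. Call a function *linear-fractional* if it has the form $r(x)=(c_1x+c_2)/(c_3x+c_4)$, with no zero of the denominator on its domain.

**Theorem 6.** Let $\rho$ be concave and locally Lipschitz in the $L^1$ norm on $\mathcal F$. Then (8) is doubly robust for some parameterization satisfying (C3) if and only if
$$\rho(F)=r(E_F\,q(Y))$$
for a bounded function $q$ and a linear-fractional function $r$.

The nuisances in Theorem 6 may be infinite-dimensional. For instance, one working model may specify the entire outcome law.

**Corollary 4.** For $\Lambda>1$ and either choice of $\mathcal F$, the sharp bounds on $\mu_1$ in Tan's model are not doubly robust for any parameterization satisfying (C3).

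If $c$ is held fixed in (9), the resulting conservative bound is linear in $F$ and is doubly robust. The procedures of Dorn et al. (2025) and Tan (2024) rely on this fact. Corollary 4 shows that their need for a correct quantile model to attain sharpness cannot be removed by regrouping the nuisances into two smooth, variation-independent parts.

### 4.3 Mean Specification

Suppose instead that the counterfactual mean is a specified function of the observed mean, not necessarily concave.

**Theorem 7.** Let $\rho(F)=r(m)$, with $r$ locally Lipschitz. Then (8) is doubly robust for some parameterization satisfying (C3) if and only if $r$ is linear-fractional.

Shifts on the additive, log, and logit scales qualify. A nonzero shift on the probit scale does not, because its derivative tends to 0 or infinity as $m\to0$. The sufficiency parts of Theorems 6 and 7 use the known construction for selection odds models (Robins and Rotnitzky 2001; Vansteelandt, Rotnitzky, and Robins 2007). Our contribution is the necessity.

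## 5. SUMMARY

Under (C1)–(C3), a uniformly consistent doubly robust estimator exists exactly when the functional is collapsible over both families of level sets. With finitely many nuisance functions, the functional must be a generalized eigenvalue, and its doubly robust estimating function is a two-sided Rayleigh quotient. The same approach determines the possible links for a constant effect and the possible concave sensitivity bounds.

We have treated covariate averages in a saturated model and the constant-effect model (6). The impossibility results concern uniform consistency when the unmodeled nuisance may vary arbitrarily with the covariate, and they do not preclude estimation under smoothness in $x$. Longitudinal functionals, other restricted models, and variation-dependent nuisances are outside the classification.

## APPENDIX: PROOFS

### Proof of Theorem 1

*(c) implies (a).* Throughout $\mathcal M(k,g)$, the sample mean of $U_{k,g}(O_i)$ is unbiased for $\psi$ and has variance at most $\|U_{k,g}\|_\infty^2/n$.

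*(a) implies (b).* Let $\theta_1,\dots,\theta_J\in K_k$, let $\bar\theta=\sum_jp_j\theta_j$, and put $g=\gamma(\bar\theta)$. Let $\hat\psi_n$ satisfy (1) for $\mathcal M(k,g)$. Divide $[0,1]$ into $n^3$ equal intervals, and assign them laws independently, choosing $\theta_j$ with probability $p_j$. Every resulting step function belongs to $\mathcal M(k,g)$, as does the constant function $\bar\theta$.

With probability at least $1-1/n$, the $X_i$ lie in distinct intervals. Given such covariates, and averaging over the assignment, the $O_i$ are independent with density $\bar\theta$. Hence the mixed law of the data is within $1/n$ in total variation of the law under the constant function. It follows that $\hat\psi_n\to\phi(\bar\theta)$ in probability under the mixture.

By (1), also $\hat\psi_n-\psi\to0$ in probability under the mixture. The law of large numbers gives $\psi\to\sum_jp_j\phi(\theta_j)$. This proves (2) for $K_k$, and the proof for $G_g$ is the same.

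*(b) implies (c).* Fix $(k_0,g_0)$, and choose $\theta_0$ with $\tau(\theta_0)=(k_0,g_0)$. Let $J_0$ be a bounded right inverse of $d\tau(\theta_0)$. Apply the implicit function theorem to the equations
$$\kappa(\xi+v)=k,\qquad\gamma(\xi)=g,\qquad\xi=\theta_0+J_0h, \tag{A.1}$$
in the unknown $h$. For $(k,g)$ near $(k_0,g_0)$ and $v$ in a small ball of $\mathbb B_0$, this gives a continuously differentiable solution $\xi(k,g,v)$ with $\xi(k_0,g_0,0)=\theta_0$. After shrinking the neighborhoods, $\xi$ is Lipschitz. In particular, $K_{k_0}-G_{g_0}$ contains a ball of $\mathbb B_0$ about 0.

Let $\hat K$ and $\hat G$ be the convex hulls of $K_{k_0}$ and $G_{g_0}$. By (b), $\phi$ is affine on each. Define
$$\ell(x-y)=\phi(x)-\phi(y),\qquad x\in\hat K,\ y\in\hat G.$$
To see that this is well defined, suppose that $x-y=x'-y'=v$. Contracting all four points toward $\theta_0$ multiplies $v$ and both differences of $\phi$ by the same factor, so we may assume that $v$ is small. Choose $x''\in K_{k_0}$ and $y''\in G_{g_0}$ with $x''-y''=-v$. Then $(x+x'')/2=(y+y'')/2$ lies in both hulls. Evaluating $\phi$ there gives
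$$\phi(x)-\phi(y)=\phi(y'')-\phi(x'').$$
The same equation holds for $x'$ and $y'$, as required.

The function $\ell$ is affine on a convex neighborhood of 0 and vanishes at 0. It therefore extends linearly to $\mathbb B_0$. Extend it to $\mathbb B$ by $\ell(\theta_0)=\phi(\theta_0)$. Taking $y=\theta_0$ or $x=\theta_0$ shows that $\ell=\phi$ on $K_{k_0}\cup G_{g_0}$.

We now have such a linear functional $\ell_{k,g}$ for every $(k,g)$. By (A.1),
$$\ell_{k,g}(v)=\phi(\xi(k,g,v)+v)-\phi(\xi(k,g,v)) \tag{A.2}$$
for small $v\in\mathbb B_0$. Condition (C2) gives $|\ell_{k,g}(v)|\le C\|v\|_1$ on $\mathbb B_0$, and hence such a bound on $\mathbb B$. Because $\mathbb B$ is dense in $L^1(\nu)$, the functional is integration against a unique bounded function $U_{k,g}$. Any function satisfying (3) obeys (A.2) and has the prescribed mean at a point of $K_k\cap G_g$. This proves uniqueness.

### Proof of Theorem 2

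We first show that $(k,g)\mapsto\ell_{k,g}$ is locally Lipschitz in the norm of $\mathbb B^*$. The right side of (A.2) is Lipschitz in $(k,g)$, uniformly over a ball of values of $v$. This handles the restriction to $\mathbb B_0$. For the remaining direction, put $\xi_0=\xi(k,g,0)$ and use
$$\ell_{k,g}(\theta_0)=\phi(\xi_0)+\ell_{k,g}(\theta_0-\xi_0).$$

(a) By (3),
$$\phi(\theta')-\phi(\theta)=\ell_{\kappa(\theta),\gamma(\theta')}(\theta'-\theta).$$
Continuity of $\ell_{k,g}$ shows that $\phi$ is continuously differentiable with $d\phi(\theta)=\ell_{\tau(\theta)}$ on $\mathbb B_0$. Equation (A.2) then shows that $\theta\mapsto d\phi(\theta)v$ is continuously differentiable for each $v$. This gives the second assertion.

(b) Put $\Delta=\ell_{k,g}-\ell_{\kappa(\theta),g}$. The bias is $\Delta(\theta)$, and $\Delta$ vanishes on $G_g$. A locally Lipschitz map is Lipschitz on compact sets, so $\|\Delta\|\le C\|k-\kappa(\theta)\|$.

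The implicit function theorem and compactness give an $\epsilon>0$ with the following property. If $\|g-\gamma(\theta)\|\le\epsilon$, then some $\theta'\in G_g$ has $\|\theta-\theta'\|\le C\|g-\gamma(\theta)\|$. In this case the result follows from $\Delta(\theta)=\Delta(\theta-\theta')$. If $\|g-\gamma(\theta)\|>\epsilon$, it follows from boundedness of $\|\theta\|$.

(c) Given $v\in\mathbb B_0$, choose $u$ with $d\tau(\theta)u=(0,d\gamma(\theta)v)$. Then $u\in\ker d\kappa(\theta)$ and $v-u\in\ker d\gamma(\theta)$, so the kernels span $\mathbb B_0$.

Let $k=\kappa(\theta)$ and $u\in\ker d\kappa(\theta)$. By the implicit function theorem, $u$ is tangent to a curve in $K_k$. Thus $\theta'=\theta+tu$ belongs to the closed linear span of $K_k$. All the functionals $\ell_{k,g}$, $g\in\mathcal G$, agree on that span. If $\theta'\in\Theta$, then
$$\phi(\theta')=\ell_{k,\gamma(\theta')}(\theta')=\ell_{\tau(\theta)}(\theta'),$$
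which is affine in $t$. The other kernel is treated in the same way.

### Proof of Corollary 1

For the equal mixture of two laws, (2) reduces to $(\pi-\pi')(m-m')=0$. Any two members of a level set therefore share $\pi$ or share $m$. It follows that one of these two quantities is constant on the whole level set.

Every $K_k$ meets every $G_g$. They cannot both have constant $\pi$, because $d\pi$ would then vanish on the sum of the two kernels, which is $\mathbb B_0$. Likewise, they cannot both have constant $m$. If one $K_k$ has constant $\pi$, then all $G_g$ have constant $m$, and hence all $K_k$ have constant $\pi$. Otherwise the roles are reversed.

### Proof of Theorem 3

Equations (4) imply (3) for the function (5). It remains to prove necessity.

*Step 1: Two families of subspaces.* In $L^\infty(\nu)\times\mathbb R$, define
$$R_k=\{(U,c):E_\theta U=c\,\phi(\theta)\text{ for all }\theta\in K_k\},$$
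and define $C_g$ in the same way from $G_g$. Put $L(k,g)=(U_{k,g},1)$. By the uniqueness in Theorem 1, $R_k\cap C_g$ is the line spanned by $L(k,g)$.

Let $d_\kappa$ and $d_\gamma$ be the dimensions of the nuisances. If $(U,0)\in R_k$ and $\theta\in K_k$, then $U$ annihilates $\theta$ and $\ker d\kappa(\theta)$. These span a subspace of codimension $d_\kappa$ in $\mathbb B$. Hence $\dim R_k\le d_\kappa+1$, and similarly $\dim C_g\le d_\gamma+1$.

*Step 2: The span $W$ of all $L(k,g)$ is finite-dimensional.* We use a generic projection and exterior products, a device due to Lovász (1977). Fix $i$ and $j$. Take any finite set of values $k$ with $\dim R_k=i$ and any finite set of values $g$ with $\dim C_g=j$. Choose a basis $u_1,\dots,u_i$ of each $R_k$ and a basis $w_1,\dots,w_j$ of each $C_g$.

Each sum $R_k+C_g$ has dimension $i+j-1$. There are finitely many sums, so some linear map $f$ from their joint span into $\mathbb R^{i+j-1}$ is injective on each. The signed maximal minors $\delta_1,\dots,\delta_{i+j}$ of the matrix
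$$(fu_1,\dots,fu_i,fw_1,\dots,fw_j)$$
give a nontrivial relation among its columns. By injectivity, the relation also holds before $f$ is applied. Thus
$$M(k,g):=\sum_{l=1}^i\delta_lu_l=-\sum_{l=1}^j\delta_{i+l}w_l$$
is a nonzero multiple of $L(k,g)$.

For fixed $k$, the first expression is a linear function of $fw_1\wedge\dots\wedge fw_j$. For fixed $g$, the second is a linear function of $fu_1\wedge\dots\wedge fu_i$. Each of these exterior products lies in a space of dimension at most $2^{i+j}$. Select at most $2^{i+j}$ values of $k$ whose exterior products span all the others, and do the same for $g$. Every $M(k,g)$ is then a linear combination of the vectors at selected pairs, of which there are at most $4^{i+j}$.

This bound does not depend on the finite sets. There are finitely many possible $(i,j)$, so $\dim W<\infty$.

*Step 3: Separation of variables.* Identify $W$ with $\mathbb R^N$ so that the last coordinate is $c$. Let $\mathbf P_k$ and $\mathbf Q_g$ be the orthogonal projections onto the orthogonal complements of $R_k\cap W$ and $C_g\cap W$. Their sum is positive semidefinite, with kernel spanned by $L=L(k,g)$. Its adjugate is therefore $\omega LL^\top$ for some $\omega=\omega(k,g)>0$.

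The last column of the adjugate is $\omega L$. Its entries are polynomials in the entries of $\mathbf P_k$ and $\mathbf Q_g$. Consequently there is a finite expansion
$$\omega(k,g)L(k,g)=\sum_{i,j}a_i(k)\,b_j(g)\,(S_{ij},D_{ij}).$$
We may take the functions $a_i$ to be linearly independent, and likewise the $b_j$. The last coordinate gives $\mathbf a^\top\mathbf D\mathbf b=\omega>0$, and (5) follows. By (3),
$$\mathbf a(\kappa(\theta))^\top\{E_\theta\mathbf S-\phi(\theta)\mathbf D\}\,\mathbf b(g)=0\qquad\text{for every }g.$$
Linear independence of the $b_j$ gives the first equation in (4). The second follows by symmetry.

### Proof of Corollary 2

The assertion about influence functions follows from (5) and Theorem 2(a).

Fix $\theta$, and let $\mathbf Z=E_\theta\mathbf S-\phi(\theta)\mathbf D$ have rank $p$. Change bases so that $\mathbf Z$ has an identity block of order $p$ and zeros elsewhere. By (4) and $\mathbf a^\top\mathbf D\mathbf b\ne0$, some entry $D_{ij}$ with $i,j>p$ is nonzero. The corresponding minor of order $p+1$ of $\mathbf Z+\epsilon\mathbf D$ is $\epsilon D_{ij}+O(\epsilon^2)$. The rank therefore exceeds $p$ for small $\epsilon\neq0$.

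In the original bases, it follows that some minor of $E_\theta\mathbf S-y\mathbf D$ vanishes at $y=\phi(\theta)$ but not identically in $y$. Thus $\phi$ takes finitely many values on each set where $E_\theta\mathbf S$ is constant. That set is convex and $\phi$ is continuous, so $\phi$ is constant on it. Along a segment, take $P$ to be the product of the minors that are nonzero as polynomials in $(t,y)$.

### Proof of Corollary 3

The functions $U_{k,g}$ lie in a finite-dimensional space, on which the $\mathbb B^*$ and $L^\infty$ norms are equivalent. They are therefore bounded and Lipschitz in $(k,g)$ in the $L^\infty$ norm on compact sets. Given the fits, $\hat\psi$ has variance $O(1/n)$. By Theorem 2(b) and the Cauchy–Schwarz inequality, its bias is at most $Ce_\kappa e_\gamma$. The difference between $\hat\psi$ and the sample mean of $U_{\tau(\theta(X_i))}(O_i)$ has this same conditional mean, and conditional variance at most $C(e_\kappa^2+e_\gamma^2)/n$. Both assertions follow.

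### Proof of Theorem 4

We use $R_k$, $C_g$, and $L(k,g)$ from the proof of Theorem 3. These subspaces now have dimension at most 2. If $U_{k,g}$ were the same for all $g$ at some $k$, then (3) would make $\phi$ affine. Hence $\dim R_k=2$, and similarly $\dim C_g=2$.

*The level sets are hyperplane sections.* Choose a nonzero $(\alpha_k,0)\in R_k$, and put $H_k=\{\theta\in\Theta:E_\theta\alpha_k=0\}$. The set $K_k$ is a submanifold of codimension 1 contained in this hyperplane section, so it is relatively open in $H_k$. It is also relatively closed. Because $H_k$ is convex, $K_k=H_k$.

*Distinct subspaces $R_k$ meet only at 0.* Let $k\ne k'$, and suppose that $(U,c)\in R_k\cap R_{k'}$ is nonzero. If $c=0$, then $U$ is a multiple of $\alpha_k$. This gives $K_{k'}\subset H_k=K_k$, which is impossible.

Otherwise take $c=1$. For any $g$, we have $U-U_{k,g}=t\alpha_k$ for some $t$. At a point of $K_{k'}\cap G_g$, the left side has mean 0 and $\alpha_k$ does not. Thus $t=0$, and $U_{k,g}=U$ for all $g$, which was excluded. The same argument applies to the $C_g$.

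*The tensor structure.* Choose three of the subspaces $R_k$ and call them $R^1,R^2,R^3$. Every $C_g$ meets both $R^1$ and $R^2$ in a line, and so lies in $R^1\oplus R^2$. Every $R_k$ meets two distinct $C_g$, and so lies there too. The subspace $R^3$ is the graph of an isomorphism from $R^1$ to $R^2$. We may therefore identify $R^1\oplus R^2$ with $\mathbb R^2\otimes\mathbb R^2$ so that
$$R^1=\mathbf e_0\otimes\mathbb R^2,\qquad R^2=\mathbf e_1\otimes\mathbb R^2,\qquad R^3=(\mathbf e_0+\mathbf e_1)\otimes\mathbb R^2.$$

Each $C_g$ is spanned by vectors $\mathbf e_0\otimes\mathbf b$ and $\mathbf e_1\otimes\mathbf b'$. Because it meets $R^3$, the vectors $\mathbf b$ and $\mathbf b'$ are proportional. Hence $C_g=\mathbb R^2\otimes\mathbf b(g)$. Applying the same argument with three distinct $C_g$ gives $R_k=\mathbf a(k)\otimes\mathbb R^2$. Distinct values of $k$ or of $g$ give distinct directions.

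Write $\mathbf e_i\otimes\mathbf e_j=(S_{ij},D_{ij})$. The definitions of $R_k$ and $C_g$ give (4). Moreover, $\mathbf a(k)\otimes\mathbf b(g)$ is a nonzero multiple of $L(k,g)$, so $\mathbf a^\top\mathbf D\mathbf b\ne0$. The matrix $E_\theta\mathbf S-\phi(\theta)\mathbf D$ is never zero, because $\theta$ would then belong to every $H_k$.

*The normal forms.* If $\mathbf D$ has rank 1, change bases so that $\mathbf D=\mathbf e_0\mathbf e_0^\top$. The first entries of $\mathbf a$ and $\mathbf b$ are then nonzero and can be scaled to 1. If $s_{11}=0$, equations (4) make the whole matrix zero. Thus $s_{11}\ne0$, and solving (4) gives form (I).

If $\mathbf D$ has rank 2, change bases so that $\mathbf D=\mathbf I$. Then $\phi$ is an eigenvalue with a one-dimensional eigenspace. It is simple because $\mathbf a^\top\mathbf b\ne0$. This gives form (II).

### Proof of Theorem 5

Put $V=1/\eta'$ and $f_\beta(m)=\eta^{-1}(\eta(m)+\beta)$, defined on an interval $I_\beta$. Then $\theta\in\Theta_\beta$ if and only if $m_1=f_\beta(m_0)$.

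*Necessity.* Suppose that two members of $\Theta_\beta$ share $\kappa$ or share $\gamma$. The step functions built from them in the proof of Theorem 1 satisfy (6), as does every constant function. That proof therefore shows that the segment joining the two laws lies in $\Theta_\beta$.

Along any segment, $m_0$ and $m_1$ are linear-fractional functions of the mixing proportion. If the endpoints have different values of $m_0$, it follows that $f_\beta$ is linear-fractional between those values.

Now take $m<m'$ in $I_\beta$, and choose $\theta,\theta'\in\Theta_\beta$ with these values of $m_0$. By the product range, some $\theta''\in\Theta_\beta$ shares $\kappa$ with $\theta$ and $\gamma$ with $\theta'$. Hence $[m,m']$ is covered by at most two intervals on which $f_\beta$ is linear-fractional. Every such function satisfies
$$2f_\beta'f_\beta'''-3(f_\beta'')^2=0,$$
so this equation holds throughout $I_\beta$. Differentiate it in $\beta$ at 0, where $f_0(m)=m$ and $\partial f_\beta/\partial\beta=V$. The result is $V'''=0$.

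If $\kappa=\pi$, then $m_0$ and $m_1$ are both affine along segments with constant $\pi$. Thus $f_\beta$ is affine, and $V''=0$.

*Sufficiency and part (b).* For $m\in I_\beta$, put $c(t,m)=\exp\{-v_2\int_0^tf_u(m)\,du\}$. Direct differentiation shows that $\mathbf z(t)=c(t,m)(1,f_t(m))^\top$ solves $\dot{\mathbf z}=\mathbf A\mathbf z$. Therefore
$$e^{\beta\mathbf A}(1,m)^\top=c(\beta,m)\,(1,f_\beta(m))^\top. \tag{A.3}$$
Let $\mathbf z_0=(1-\pi)(1,m_0)^\top$ and $\mathbf z_1=\pi(1,m_1)^\top$. Both are linear in $\theta$, and (A.3) gives
$$\mathbf z_1=\kappa\,e^{\beta\mathbf A}\mathbf z_0. \tag{A.4}$$
The mean of (7) is thus $(\kappa-k)(-g,1)\mathbf z_0$, which proves (b).

On $\Theta_\beta$, the pair $(\kappa,\gamma)$ has range $(0,\infty)\times I_\beta$. Suppose that (6) holds. If $\gamma$ is constant in $x$, then so are $m_0$ and $m_1$. If $\kappa$ is constant, then (A.4) holds for the pooled law. In either case, the pooled means satisfy $m_1=f_\beta(m_0)$.

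The contrast of the two sample means on the scale of $\eta$ therefore satisfies (1). Here uniformity holds because the mixtures of a finite subset of $\Theta$ have $(\pi,m_0,m_1)$ in a compact subset of $(0,1)\times I\times I$. Finally, if $v_2=0$, then $c=1$ and $\kappa$ is a one-to-one function of $\pi$.

### Proofs of Theorems 6 and 7

*Sufficiency.* If $\rho$ is constant, then (8) is affine and is doubly robust for $(\pi,m)$. Otherwise write $\rho=E_Fq_1/E_Fq_2$, where $q_1$ and $q_2$ are affine functions of $q$ and $E_Fq_2>0$. For Theorem 7, take $q(y)=y$. Put
$$\kappa=\frac{1-\pi}{\pi E_Fq_2},\qquad\gamma=\rho(F).$$
The range is $(0,\infty)\times\rho(\mathcal F)$. The derivative has full rank, because $\partial\kappa/\partial\pi\neq0$ and the derivative of $\rho$ never vanishes. The function
$$U_{k,g}=TY+(1-T)g+kT\{q_1(Y)-gq_2(Y)\}$$
has bias $\pi E_Fq_2\,(\kappa-k)(g-\gamma)$, so it satisfies (3).

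*Necessity, Step 1: Lines in $\Theta$.* Suppose that (8) is doubly robust. A direction $u\in\mathbb B_0$ has free linear coordinates $(p,h)$, where $p$ is the derivative of $\pi$ and $h$ is the derivative of $F$. Along $\theta+tu$,
$$\pi_t=\pi+tp,\qquad F_t=F+\frac{t\pi}{\pi+tp}\,h. \tag{A.5}$$

Suppose that $\rho=r(E_Fq)$ near some $F$, with $q$ bounded and nonconstant. By Theorem 2(c), there is a direction with $\int qh\neq0$ along which $\phi$ is affine. By (A.5), $E_{F_t}q$ is a nonconstant linear-fractional function of $t$. Also,
$$\rho(F_t)=\frac{\phi(\theta+tu)-\pi_tm_t}{1-\pi_t}$$
is a ratio of affine functions of $t$, where $m_t$ here denotes the mean of $F_t$. Hence $r$ is linear-fractional near $E_Fq$.

For Theorem 7, this conclusion holds at every point. Linear-fractional functions that agree on an interval are identical, so $r$ is linear-fractional throughout its domain. This proves Theorem 7.

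*Step 2: The second derivative.* Now let $\rho$ be concave and nonconstant. By Theorem 2(a), it has a continuous derivative $\rho'$, given by a bounded function, and a symmetric bilinear second derivative $\rho''$. From (A.5), the second derivative of $\phi$ in direction $u$ is
$$Q(u)=(1-\pi)\rho''(h,h)-\frac{2p}{\pi}\rho'(h).$$
We claim that, at any point with $\rho'\ne0$,
$$\rho'(h)=0\quad\text{implies}\quad\rho''(h,h)=0. \tag{A.6}$$

Suppose instead that $\rho'(h)=0$ and $\rho''(h,h)<0$. Choose $h_1$ with $\rho'(h_1)=1$ and $\rho''(h,h_1)=0$. Then $Q$ is negative definite on the plane spanned by $(0,h)$ and $(1,h_1)$.

By Theorem 2(c), each of these two vectors can be written as $u'+u''$, with $u'\in\ker d\kappa$ and $u''\in\ker d\gamma$. Extend this decomposition linearly to the plane. Because $Q$ vanishes on each kernel,
$$Q(u'-u'')=-Q(u'+u'').$$
Thus $Q$ is positive definite on another plane. That plane contains a nonzero vector with $p=0$, where $Q\le0$ by concavity. This contradiction proves (A.6).

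*Step 3: Reduction to one mean.* Because $\rho''$ is semidefinite, (A.6) gives $\rho''(h,\cdot)=0$ whenever $\rho'(h)=0$. Consider a convex neighborhood on which $\rho'(h_1)\ne0$ for a fixed $h_1$. For any $h$, the ratio $c=\rho'(h)/\rho'(h_1)$ has derivative
$$\frac{\rho''(h-ch_1,\cdot)}{\rho'(h_1)}=0.$$
Hence $\rho'$ is proportional throughout the neighborhood to a fixed functional $h\mapsto\int qh$. It follows that $\rho=r(E_Fq)$ there. By Step 1, $r$ is linear-fractional, and it is not constant.

*Step 4: Continuation.* Fix one such pair $(q,r)$. The set of $F$ near which $\rho=r(E_Fq)$ is open and nonempty. Let $F^*\in\mathcal F$ be a limit point. Because $\rho$ is continuous, $E_{F^*}q$ is not a pole of $r$. A nonconstant linear-fractional function has no critical point, so continuity of $\rho'$ gives $\rho'\ne0$ at $F^*$.

By Step 3, $\rho$ is a ratio of affine functions of $F$ near $F^*$. This ratio agrees with $r(E_Fq)$ on an open set, and hence near $F^*$. The set is therefore also closed in $\mathcal F$. Because $\mathcal F$ is connected, Theorem 6 follows.

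### Proof of Corollary 4

By (9), $\rho_\Lambda$ is concave. It is Lipschitz in the $L^1$ norm because $c$ can be restricted to the range of $Y$. If $c$ is a minimizer at $F$, then $q_c$ is a supergradient at $F$. If the bound were doubly robust, Theorem 6 would make $\rho_\Lambda$ differentiable, with all derivatives proportional to one function $q$ up to additive constants.

For a finite outcome set, let $y_1<y_2$ be the two smallest values, and choose $F$ with mass $\Lambda/(1+\Lambda)$ at $y_1$. Both $y_1$ and $y_2$ are minimizers. The difference $q_{y_1}-q_{y_2}$ is negative at $y_1$ and positive at $y_2$, so it is not constant. This contradicts differentiability.

For continuous outcomes, every $c\in(0,1)$ is the minimizer at some $F$. The functions $q_c$ have their corners at different points, so they are not proportional up to additive constants. This is again a contradiction.
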